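# Smooth and Analytic Risk Measures on Orlicz Hearts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real-valued convex monetary risk measures on an Orlicz heart $M^\Phi$ are locally Lipschitz-continuous. We determine how much more regular they can be. We work on an atomless probability space with real-valued risk measures that are *loaded*: for some bounded distribution, all positions with that distribution require more capital than their mean, by a fixed margin. Law-invariance is not assumed. We prove that $M^\Phi$ carries a loaded convex monetary risk measure that is real-analytic in the portfolio weights if and only if $\Phi(x)\ge\exp(c\sqrt x)$ for some $c>0$ and all large $x$. Average-Value-at-Risk at a level in $(0,1)$ can be approximated by analytic convex monetary risk measures, uniformly on $M^\Phi$, if and only if the same holds with $\exp(cx)$. We also find the exact growth conditions for Fréchet smoothness of every order, with and without convexity. In particular, no loaded monetary risk measure on $L^2$ is twice continuously differentiable, and without convexity the threshold for analyticity drops to $x^3$.

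**Key Words:** convex monetary risk measures, coherent risk measures, transformed loss risk measures, analytic functions, Fréchet differentiability, Markov's inequality, Orlicz hearts

## 1 Introduction

Cheridito and Li (2009) proved that a real-valued convex monetary risk measure on an Orlicz heart is locally Lipschitz-continuous. Their paper ends with two examples which are more regular than this, but to very different degrees. The entropic risk measure

$$\rho(X)=\frac1\theta\log \mathrm E[\exp(-\theta X)] \tag{1.1}$$

is analytic on a space of positions with exponential moments. The monotone mean-variance risk measure of Maccheroni et al. (2009),

$$\rho(X)=\min_{s\in\mathbb R}\Big\{\frac\theta2\,\mathrm E\big[((s-X)^+)^2\big]-s\Big\}+\frac1{2\theta}, \tag{1.2}$$

is finite on all of $L^2$. It has a Lipschitz gradient, but it is not $C^2$, although the mean-variance functional behind it is a polynomial. One may ask whether such a loss of regularity could be avoided by a better formula, or whether it is the price of admitting heavier tails. How smooth can a risk measure on a given Orlicz heart be?

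Some non-degeneracy has to be required, since there are analytic risk measures built from finitely many expectations on every Orlicz heart. We call $\rho$ loaded if there is a bounded position $X$ such that

$$\inf\{\rho(X'): X'\text{ has the same distribution as }X\}>\rho(\mathrm E[X]). \tag{1.3}$$

This is a weak requirement. If $\rho(0)=0$ and $\rho$ is not loaded, then every bounded distribution with positive mean, however large its losses, is the distribution of an acceptable position.

Several lines of work are related to our question. Cheridito and Li (2008) characterize Gâteaux-differentiability of risk measures on Orlicz hearts. Bellini et al. (2021) show that law-invariant convex functionals can collapse to the mean when they are affine in one risky direction. In information geometry, Cena and Pistone (2007) study the analyticity of the cumulant functional on the exponential Orlicz space, and Newton (2016) constructs normalizing functionals of class $C^{\lceil p\rceil-1}$ on $L^p$. That too much smoothness makes a superposition operator degenerate is classical; see Appell and Zabrejko (1990). Smooth and analytic norms on Orlicz spaces are studied by Maleev and Troyanski (1991) and Hájek and Troyanski (2001).

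Convexity alone is no obstacle to smoothness. Convex functions on $\mathbb R^d$ are uniform limits of analytic convex functions (Azagra, 2013). On a separable Hilbert space, Lipschitz convex functions can be approximated on bounded sets by convex $C^\infty$-functions (Deville et al., 1996; Hájek and Talponen, 2014). The obstruction in Hilbert space found by Wells (1973) concerns uniformly continuous second derivatives.

We show that monotonicity creates an obstruction which needs no uniformity, no integral form and no law-invariance, and we locate it exactly. On an atomless probability space, a loaded, real-valued, analytic convex monetary risk measure on $M^\Phi$ exists if and only if

$$\liminf_{x\to\infty}\frac{\log\Phi(x)}{\sqrt x}>0. \tag{1.4}$$

Here analytic only means that the risk of every finite portfolio is real-analytic in the weights. So polynomial moments never suffice, but the exponential moments of (1.1) are not needed. Under (1.4), every real-valued law-invariant convex monetary risk measure can be approximated by analytic ones, uniformly on $L^\infty$-bounded sets. To approximate Average-Value-at-Risk uniformly on the whole space, one needs exactly (1.4) with $x$ in place of $\sqrt x$. The two thresholds come from the inequalities of Markov and Bernstein for derivatives of polynomials. To our knowledge, neither has been observed before.

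Section 2 fixes the notation. In Section 3 we show that a risk measure which is too smooth for its space prices rare events linearly. In Section 4 we deduce that it is not loaded. Section 5 contains the constructions. The main results, including those for finite orders of smoothness and for non-convex risk measures, are Theorems 6.1–6.3.

## 2 Notation and definitions

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless, and $X\sim X'$ means that $X$ and $X'$ have the same distribution. We fix a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\lim_{x\to\infty}\Phi(x)=\infty$. Its Orlicz heart and Luxemburg norm are

$$M^\Phi=\{X:\mathrm E[\Phi(c|X|)]<\infty\text{ for all }c>0\},\qquad \|X\|_\Phi=\inf\{\lambda>0:\mathrm E[\Phi(|X|/\lambda)]\le1\}.$$

The space $M^\Phi$ is a Banach lattice which embeds continuously in $L^1$ and contains $L^\infty$ as a dense subspace. Its continuous linear functionals are of the form $Y\mapsto\mathrm E[\xi Y]$; see Theorems 2.1.14 and 2.2.11 of Edgar and Sucheston (1992). Two facts follow directly from the definition of the norm:

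(N1) If $|Y|\le1_A$ and $\mathbb P[A]=1/\Phi(x)$, then $\|Y\|_\Phi\le1/x$.

(N2) A uniformly bounded sequence that converges in probability converges in $\|\cdot\|_\Phi$.

By a *monetary risk measure* we always mean a real-valued decreasing map $\rho$ with $\rho(X+m)=\rho(X)-m$ for $m\in\mathbb R$. Such a map is 1-Lipschitz for $\|\cdot\|_\infty$. It is *coherent* if it is convex and positively homogeneous, and *law-invariant* if $X\sim X'$ implies $\rho(X)=\rho(X')$. Convex monetary risk measures on $M^\Phi$ are locally Lipschitz for $\|\cdot\|_\Phi$ by Theorem 4.2 of Cheridito and Li (2009).

Average-Value-at-Risk at level $\alpha\in(0,1]$ is $\mathrm{AVaR}_\alpha(X)=-\alpha^{-1}\int_0^\alpha q_X(u)\,du$, where $q_X$ is a quantile function of $X$. For $\alpha<1$,

$$\mathrm{AVaR}_\alpha(X)=\min_{s\in\mathbb R}\big\{\alpha^{-1}\mathrm E[(s-X)^+]-s\big\}, \tag{2.1}$$

and the minimum is attained at $q_X(\alpha)$. By (N2), a convex monetary risk measure $\rho$ on $M^\Phi$ has the Fatou property on $L^\infty$. If it is law-invariant, it therefore has a representation

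$$\rho(X)=\sup_\mu\Big\{\int_{(0,1]}\mathrm{AVaR}_\alpha(X)\,\mu(d\alpha)-\gamma(\mu)\Big\},\qquad X\in L^\infty, \tag{2.2}$$

where $\mu$ runs through a set of probability measures on $(0,1]$ and $\gamma$ is real-valued; see Kusuoka (2001), Frittelli and Rosazza Gianin (2005) or Section 4.5 of Föllmer and Schied (2004). By (2.2) and continuity, such a $\rho$ satisfies

$$\rho(X)\ge\rho(\mathrm E[X])\quad\text{for all }X\in M^\Phi. \tag{2.3}$$

**Definition 2.1** *A monetary risk measure is loaded if (1.3) holds for some $X\in L^\infty$.*

By (2.3), a law-invariant convex monetary risk measure $\rho_0$ is loaded unless $\rho_0(X)=\rho_0(0)-\mathrm E[X]$ for all $X$. If $\rho_0$ is loaded, convexity gives $\rho_0(tX)\to\infty$ as $t\to\infty$ for some bounded $X$ with mean zero. Hence every monetary risk measure that dominates $\rho_0$ up to an additive constant is loaded too.

**Definition 2.2** *Let $U\subset M^\Phi$ be open, $k\ge1$ an integer and $\beta\in(0,1]$. A function $f:U\to\mathbb R$ is of class $C^k$ if it is $k$ times continuously Fréchet-differentiable, of class $C^{k,\beta}$ if in addition its $k$-th derivative is locally $\beta$-Hölder-continuous, and of class $C^\infty$ if it is $C^k$ for all $k$. It is analytic, or of class $C^\omega$, if for all $X\in U$, $d\ge1$ and $Y_1,\dots,Y_d\in M^\Phi$, the function*

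$$w\mapsto f(X+w_1Y_1+\dots+w_dY_d)$$

*is real-analytic near $0\in\mathbb R^d$.*

The letter $\mathcal S$ stands for any one of these classes. With each we associate a condition $\Gamma(\mathcal S)$ on the behavior of $\Phi$ as $x\to\infty$:

| $\mathcal S$ | $\Gamma(\mathcal S)$ |
|---|---|
| $C^k$ | $\lim\Phi(x)/x^k=\infty$ |
| $C^{k,\beta}$ | $\liminf\Phi(x)/x^{k+\beta}>0$ |
| $C^\infty$ | $\lim\Phi(x)/x^k=\infty$ for all $k$ |
| $C^\omega$ | $\liminf\,(\log\Phi(x))/\sqrt x>0$ |

A non-linear coherent risk measure is never differentiable at a constant. To cover such risk measures, we also consider smoothness on the open set $M^\Phi\setminus\mathbb R$ of non-constant positions.

## 3 Rare events

### 3.1 Power series and polynomials

We use three classical inequalities for a real polynomial $q$ of degree at most $d\ge1$; see Sections 2.1 and 5.1 of Borwein and Erdélyi (1995).

* *Chebyshev:* the coefficient of $t^d$ is at most $2^{d-1}\sup_{[-1,1]}|q|$ in absolute value.
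* *Markov:* $\sup_I|q'|\le(2d^2/R)\sup_I|q|$ for every interval $I$ of length $R$.
* *Bernstein:* $|q'(t)|\le d\,(R^2-t^2)^{-1/2}\sup_{[-R,R]}|q|$ for $|t|<R$.

The first lemma turns analyticity in finitely many weights into a norm estimate. It is a version of a result of Bochnak and Siciak (1971). The continuity argument follows the proof of Lemma 4.1 in Cheridito and Li (2009).

**Lemma 3.1** *Let $\rho$ be a monetary risk measure on $M^\Phi$ that is analytic on a neighborhood of $X$. Then there are $C,r>0$ and functions $P_j:M^\Phi\to\mathbb R$, homogeneous polynomials of degree $j$ on every finite-dimensional subspace, such that $|P_j(Y)|\le C(\|Y\|_\Phi/r)^j$ and*

$$\rho(X+Y)=\rho(X)+\sum_{j\ge1}P_j(Y)\quad\text{for }\|Y\|_\Phi<r.$$

*In particular, $\rho$ is Fréchet-differentiable at $X$.*

*Proof.* Let $\rho$ be analytic on the open ball $U$ of radius $r_0$ around $X$. If $X'\in U$ and $\|Y_n\|_\Phi\le4^{-n}$, then $Z=\sum_n2^n|Y_n|$ is in $M^\Phi$ and

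$$\rho(X'+2^{-n}Z)\le\rho(X'+Y_n)\le\rho(X'-2^{-n}Z).$$

Both bounds tend to $\rho(X')$. Passing to subsequences, we see that $\rho$ is continuous on $U$.

Let $P_j(Y)$ be the $j$-th Taylor coefficient at $0$ of $t\mapsto\rho(X+tY)$. By Definition 2.2, $P_j$ is a homogeneous polynomial of degree $j$ on every finite-dimensional subspace. Let $E_m$ be the set of $Y$ with $\|Y\|_\Phi\le mr_0$ for which $t\mapsto\rho(X+tY)$, $|t|<1/m$, extends holomorphically to the disc $|z|<1/m$ with modulus at most $m$. These sets cover $M^\Phi$, and they are closed by Montel's theorem and the continuity of $\rho$. By Baire's theorem, some $E_m$ contains a closed ball, with center $Y_0$ and radius $\delta>0$ say. Cauchy's estimates give $|P_j|\le m^{j+1}$ on this ball.

For $\|Y\|_\Phi\le\delta$, the polynomial $t\mapsto P_j(Y_0+tY)$ is bounded by $m^{j+1}$ on $[-1,1]$, and its coefficient of $t^j$ is $P_j(Y)$. Chebyshev's inequality yields $|P_j(Y)|\le m(2m)^j$. This is the asserted bound with $C=m$ and $r=\min\{r_0,\delta/(2m)\}$. For $\|Y\|_\Phi<r$, the functions $\rho(X+tY)$ and $\rho(X)+\sum_jt^jP_j(Y)$ are analytic in $t$ on an open interval containing $[0,1]$. They agree near $0$, and hence at $t=1$. □

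**Lemma 3.2** *Let $\psi:[-R,R]\to\mathbb R$, and let $q$ be a polynomial of degree at most $d$ with $|\psi-q|\le\eta$ on $[-R,R]$.*

(i) *If $|\psi|\le m$ on $[-R,0]$, then for $|t|\le R$,*
$$|\psi(t)-\psi(0)|\le2\eta+(m+\eta)\big(e^{2d^2|t|/R}-1\big).$$

(ii) *If $|\psi|\le m$ on $[-R,R]$, then for $|t|\le R/2$,*
$$|\psi(t)-\psi(0)|\le2\eta+2(m+\eta)\,d\,|t|/R.$$

*Proof.* In case (i), repeated use of Markov's inequality on $[-R,0]$ gives $|q^{(j)}(0)|\le(2d^2/R)^j(m+\eta)$, and we sum the Taylor expansion of $q$. In case (ii), Bernstein's inequality gives $|q'|\le2d(m+\eta)/R$ on $[-R/2,R/2]$. □

### 3.2 Neutrality to rare events

If a monetary risk measure $\rho$ is Fréchet-differentiable at $X$, its derivative is $Y\mapsto-\mathrm E[\xi_XY]$, where $\xi_X\ge0$ by monotonicity and $\mathrm E[\xi_X]=1$ by the translation property. We set

$$\Delta_X(Y):=\rho(X+Y)-\rho(X)+\mathrm E[\xi_XY].$$

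If $\rho$ is convex, then $\Delta_X$ is convex and non-negative.

**Definition 3.3** *We call $\rho$ neutral to rare events at $X$ if it is Fréchet-differentiable at $X$ and there are positive numbers $p_n\to0$ such that for every $b>0$,*

$$\sup\big\{|\Delta_X(Y)|:\ |Y|\le b1_A,\ A\subset\{\xi_X\le b\},\ \mathbb P[A]=p_n\big\}=o(p_n).$$

The perturbations $Y$ have small support, but their values need not be small. Perturbations of this kind are a standard tool for superposition operators.

**Proposition 3.4** *Let $\rho$ be a monetary risk measure on $M^\Phi$ of class $\mathcal S$ on a neighborhood of $X$. Then $\rho$ is neutral to rare events at $X$ in each of the following situations:*

(a) *$\rho$ is convex and $\Gamma(\mathcal S)$ fails.*

(b) *$\rho$ is convex and locally Lipschitz for $\|\cdot\|_1$, $\mathcal S=C^\omega$, and $\liminf_{x\to\infty}(\log\Phi(x))/x=0$.*

(c) *Both $\Gamma(\mathcal S)$ and $\Gamma(C^{2,1})$ fail.*

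*Proof.* In each case we choose a sequence $x_n\to\infty$ and put $p_n=1/\Phi(x_n)$. Fix $b>0$. Let $A\subset\{\xi_X\le b\}$ have probability $p_n$, and let $0\le W\le1_A$. Then $\|W\|_\Phi\le1/x_n$ by (N1). All estimates below are uniform in $A$ and $W$. Define

$$\psi(t):=\frac{\rho(X-tW)-\rho(X)}t\quad\text{for }t\ne0,\qquad\psi(0):=\mathrm E[\xi_XW].$$

Then $\Delta_X(-tW)=t(\psi(t)-\psi(0))$, and $\psi\ge0$ by monotonicity. If $\rho$ is convex, $\psi$ is increasing, so that

$$0\le\psi(t)\le\psi(0)\le bp_n\quad\text{for all }t\le0. \tag{3.1}$$

In the convex case we also have $0\le\Delta_X(Y)\le\frac12\Delta_X(2Y^+)+\frac12\Delta_X(-2Y^-)$. Taking $W=Y^\pm/b$, we see that for (a) and (b) it suffices to prove

$$\psi(\pm2b)-\psi(0)=o(p_n). \tag{3.2}$$

*Case 1: (a) with $\mathcal S\ne C^\omega$.* If $\Gamma(C^\infty)$ fails, then so does some $\Gamma(C^k)$. So we may assume that $\mathcal S$ is $C^k$ or $C^{k,\beta}$. Taylor's formula gives

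$$\rho(X+Y)=\rho(X)+\sum_{j=1}^kP_j(Y)+e(Y), \tag{3.3}$$

with $P_j$ homogeneous of degree $j$ and $e(Y)=o(\|Y\|_\Phi^k)$ or $e(Y)=O(\|Y\|_\Phi^{k+\beta})$, respectively. As $\Gamma(\mathcal S)$ fails, we can choose $x_n$ with $x_n^{-k}=O(p_n)$ or $x_n^{-k-\beta}=o(p_n)$, respectively. For every fixed $R\ge2b$, this gives

$$\sup_{|t|\le R}\Big|\psi(t)-\sum_{j=1}^kt^{j-1}P_j(-W)\Big|=o(p_n). \tag{3.4}$$

By (3.1) and Lemma 3.2(i),

$$|\psi(\pm2b)-\psi(0)|\le b\big(e^{4bk^2/R}-1\big)p_n+o(p_n).$$

Since $R$ is arbitrary, (3.2) follows.

*Case 2: (a) with $\mathcal S=C^\omega$.* Choose $x_n$ with $\log\Phi(x_n)=o(\sqrt{x_n})$. With $C,r,P_j$ from Lemma 3.1, put

$$R_n:=rx_n/2,\qquad d_n:=\lceil\log_2\Phi(x_n)\rceil.$$

For $|t|\le R_n$,

$$\Big|\psi(t)-\sum_{j=1}^{d_n}t^{j-1}P_j(-W)\Big|\le C\sum_{j>d_n}\frac{R_n^{j-1}}{(rx_n)^j}=\frac{C\,2^{-d_n}}{R_n}\le\frac{Cp_n}{R_n}=o(p_n). \tag{3.5}$$

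Since $d_n^2/R_n\to0$, (3.2) follows from (3.1) and Lemma 3.2(i).

*Case 3: (b).* Choose $x_n$ with $\log\Phi(x_n)=o(x_n)$. Since $M^\Phi$ embeds continuously in $L^1$, we can decrease $r$ so that $|\rho(X+Y)-\rho(X)|\le\Lambda\|Y\|_1$ for some constant $\Lambda$ and all $\|Y\|_\Phi<r$. Define $R_n$ and $d_n$ as in Case 2. Then (3.5) still holds, and $|\psi|\le\Lambda p_n$ on all of $[-R_n,R_n]$. Since $d_n/R_n\to0$, Lemma 3.2(ii) gives (3.2).

*Case 4: (c).* We can arrange that (3.3) and (3.4) hold with $k\le2$. If $\mathcal S$ is $C^k$ or $C^{k,\beta}$ with $k\le2$, this follows as in Case 1. For every other class, Taylor's formula or Lemma 3.1 gives (3.3) with $k=2$ and $e(Y)=O(\|Y\|_\Phi^3)$, and we use the failure of $\Gamma(C^{2,1})$.

Set $P_2=0$ if $k=1$. Then $\Delta_X(Y)=P_2(Y)+o(p_n)$ for $|Y|\le b1_A$. For every fixed $R\ge 2b$,

$$0\le\psi(\pm R)=\psi(0)\pm RP_2(W)+o(p_n).$$

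So $|P_2(W)|\le bp_n/R+o(p_n)$, and hence $P_2(W)=o(p_n)$. The parallelogram identity $P_2(Y)=2P_2(Y^+)+2P_2(Y^-)-P_2(|Y|)$ completes the proof. □

## 4 Collapse to the expected loss

Proposition 3.4 gives no uniformity in $X$. To pass from rare events to events of arbitrary probability, we use the variational principle of Stegall (1978), in the following special case of Theorem 5.15 in Phelps (1993):

*If $g$ is a bounded continuous function on a non-empty, closed, bounded, convex subset $\mathcal K$ of a Hilbert space and $\delta>0$, then there is a vector $V$ of norm at most $\delta$ such that $g+\langle V,\cdot\rangle$ attains its minimum on $\mathcal K$.*

The use of variational principles to rule out smooth functions is familiar from Banach space theory; see Deville et al. (1993).

**Lemma 4.1** *Let $\rho$ be a monetary risk measure on $M^\Phi$ that is neutral to rare events at every non-constant bounded position. Let $X\in L^\infty$ be non-constant and equal to $c\in\mathbb R$ on an event $B$. Let $u<c<v$ and $\varepsilon>0$. Then there is an $X'$ such that*

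$$X'=X\text{ on }B^c,\qquad X'\in\{u,v\}\text{ on }B,\qquad\mathrm E[X']=\mathrm E[X],\qquad\rho(X')\le\rho(X)+\varepsilon.$$

*Proof.* The set

$$\mathcal K:=\{Z:\ Z=X\text{ on }B^c,\ u\le Z\le v\text{ on }B,\ \mathrm E[Z]=\mathrm E[X]\}$$

is closed, bounded and convex in $L^2$ and contains $X$. It contains no constant, because averaging any of its elements over $B$ gives $X$. So $\rho$ is Fréchet-differentiable at every point of $\mathcal K$. By (N2), it is $L^2$-continuous on $\mathcal K$, and by monotonicity it is bounded there.

Let $N=\sup_{Z\in\mathcal K}\|Z\|_2$ and choose $\delta>0$ with $\delta(N^2+2N)\le\varepsilon$. There is a $V\in L^2$ with $\|V\|_2\le\delta$ such that

$$g(Z):=\rho(Z)-\delta\|Z\|_2^2+\mathrm E[VZ]$$

has a minimizer $X'$ on $\mathcal K$. From $g(X')\le g(X)$ we get $\rho(X')\le\rho(X)+\varepsilon$.

Suppose that $u<X'<v$ on a part of $B$ of positive probability. Then there are $0<a<b$ and an event $D\subset B$ of positive probability on which $u+a\le X'\le v-a$ and $\xi_{X'}\le b$. Let $(p_n)$ be the sequence of Definition 3.3 at $X'$. For large $n$, choose $A\subset D$ with probability $p_n$. Let $Y$ equal $a$ on one half of $A$, $-a$ on the other half, and $0$ elsewhere. Then $X'\pm Y\in\mathcal K$, and therefore

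$$0\le g(X'+Y)+g(X'-Y)-2g(X')=\Delta_{X'}(Y)+\Delta_{X'}(-Y)-2\delta a^2p_n.$$

The right side is negative for large $n$. This contradiction shows that $X'\in\{u,v\}$ on $B$. □

**Theorem 4.2** *A monetary risk measure on $M^\Phi$ that is neutral to rare events at every non-constant bounded position is not loaded.*

*Proof.* Fix $\varepsilon>0$. First let $S$ take the values $s_1<\dots<s_N$, $N\ge2$, with positive probabilities $\pi_1,\dots,\pi_N$. For $0<\theta<\pi_N$ and $1\le i\le N$, let $c_i$ be the barycenter of the measure

$$\sum_{j=i}^N\pi_j\delta_{s_j}-\theta\,\delta_{s_N}.$$

Then $s_i<c_i<c_{i+1}$ for $i<N$, and $c_N=s_N$. Take $\theta$ so small that $c_1\ge\mathrm E[S]-\varepsilon$. Let $X_1$ equal $c_1$ on an event $B_1$ of probability $1-\theta$ and $s_N$ elsewhere. It is non-constant, and $\rho(X_1)\le\rho(\mathrm E[S])+\varepsilon$.

For $i=1,\dots,N-1$, apply Lemma 4.1 to $X_i$ and $B_i$ with $u=s_i$ and $v=c_{i+1}$. Call the result $X_{i+1}$, and let $B_{i+1}=B_i\cap\{X_{i+1}=c_{i+1}\}$. Since the mean is preserved, induction gives $\mathbb P[B_i\setminus B_{i+1}]=\pi_i$. Hence $X_N\sim S$ and $\rho(X_N)\le\rho(\mathrm E[S])+N\varepsilon$. As $\varepsilon$ is arbitrary, (1.3) fails for $S$. It trivially fails for constants.

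For general $X\in L^\infty$, choose a finite-valued $S$ with $\|X-S\|_\infty\le\varepsilon$, and $S'\sim S$ with $\rho(S')\le\rho(\mathrm E[S])+\varepsilon$. On each event $\{S'=s\}$, let $X'$ have the conditional distribution of $X$ given $S=s$. This is possible because the space is atomless. Then $X'\sim X$ and $\|X'-S'\|_\infty\le\varepsilon$, so $\rho(X')\le\rho(\mathrm E[X])+3\varepsilon$. □

For law-invariant risk measures there is also a statement about a single position.

**Proposition 4.3** *If a law-invariant convex monetary risk measure $\rho$ on $M^\Phi$ is neutral to rare events at $X$, then $\rho(X)=\rho(\mathrm E[X])$.*

*Proof.* We may assume that $X$ is non-constant. Suppose that $\xi_X$ is non-constant too. Then the support of the distribution of $(X,\xi_X)$ lies on no horizontal or vertical line. So it contains points $(x,y)$ and $(x',y')$ with $x\ne x'$ and $y\ne y'$. For small $\delta>0$, let $D$ and $D'$ be the disjoint events on which $(X,\xi_X)$ is within distance $\delta$ of these points.

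For large $n$, choose $A\subset D$ and $A'\subset D'$ of probability $p_n/2$ each. Define $X'\sim X$ by exchanging the conditional distributions of $X$ on $A$ and $A'$. Since $\rho(X')=\rho(X)$,

$$\Delta_X(X'-X)=\mathrm E[\xi_X(X'-X)]=\frac{p_n}2\big((x'-x)(y-y')+O(\delta)\big),$$

uniformly in $n$. For small fixed $\delta$, this contradicts Definition 3.3. Hence $\xi_X=1$. Now $\Delta_X(\mathrm E[X]-X)\ge0$ gives $\rho(\mathrm E[X])\ge\rho(X)$, and (2.3) gives the reverse inequality. □

## 5 Examples

### 5.1 Smooth transformed loss risk measures

For $\mathcal S\ne C^\omega$, we call $h:\mathbb R\to\mathbb R$ *$\mathcal S$-admissible* if it is infinitely differentiable and all its derivatives of order at least one are bounded. We call it *$C^\omega$-admissible* if it extends to an entire function with

$$|h(z)|\le C\big(1+\Phi(C|z|)\big),\qquad z\in\mathbb C,$$

for some $C>0$. Derivatives of admissible functions are admissible, in the analytic case by Cauchy's estimates. Under $\Gamma(C^\omega)$, every real entire function with $|h(z)|\le C\exp(C\sqrt{|z|})$ is $C^\omega$-admissible.

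For finite orders of smoothness on $L^p$, the arguments in this subsection are essentially those of Lemma 3.1 and Proposition 4.1 in Newton (2016).

**Lemma 5.1** *If $\Gamma(\mathcal S)$ holds and $h$ is $\mathcal S$-admissible, then $X\mapsto\mathrm E[h(X)]$ is of class $\mathcal S$ on $M^\Phi$, and it can be differentiated under the expectation.*

*Proof.* For $\mathcal S=C^\omega$, the random variables $h(X+\sum_iw_iY_i)$ have an integrable majorant as $w$ ranges over a bounded subset of $\mathbb C^d$. So their expectation is entire in $w$.

Assume $\Gamma(C^k)$. By the criterion of de la Vallée Poussin, the products $Y_1\cdots Y_j$ with $j\le k$ and $\|Y_i\|_\Phi\le1$ are uniformly integrable. Put

$$D_j(X)(Y_1,\dots,Y_j):=\mathrm E[h^{(j)}(X)Y_1\cdots Y_j],\qquad0\le j\le k.$$

If $X_n\to X$ and $j\ge1$, then $h^{(j)}(X_n)-h^{(j)}(X)$ is uniformly bounded and tends to $0$ in probability. So $D_j$ is norm-continuous. The identity

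$$D_{j-1}(X+Y)-D_{j-1}(X)=\int_0^1D_j(X+tY)(Y,\cdot)\,dt$$

then shows that $D_j$ is the Fréchet derivative of $D_{j-1}$. This settles $C^k$ and $C^\infty$.

Finally, $\Gamma(C^{k,\beta})$ implies $\Gamma(C^k)$ and that $M^\Phi$ embeds continuously in $L^{k+\beta}$. Since $h^{(k)}$ is bounded and Lipschitz, it is $\beta$-Hölder-continuous. Hölder's inequality gives $\|D_k(X)-D_k(X')\|\le C\|X-X'\|_\Phi^\beta$. □

The transformed loss risk measure with loss function $H$ is

$$\mathrm L_H(X):=\min_{s\in\mathbb R}\{\mathrm E[H(s-X)]-s\};$$

see Ben-Tal and Teboulle (1987) and Section 5.4 of Cheridito and Li (2009).

**Proposition 5.2** *Assume $\Gamma(\mathcal S)$. Let $H$ be $\mathcal S$-admissible with $H'\ge0$ and $H''>0$, and suppose that $H'$ takes the value $1$. Then $\mathrm L_H$ is a loaded, law-invariant convex monetary risk measure of class $\mathcal S$ on $M^\Phi$.*

*Proof.* The strictly convex function $H(x)-x$ has a minimum, so it tends to $\infty$ as $|x|\to\infty$. By Jensen's inequality, $\mathrm E[H(s-X)]-s$ tends to $\infty$ as $|s|\to\infty$. Its minimizer $s_X$ is the unique solution of $\mathrm E[H'(s-X)]=1$. Monotonicity, convexity, law-invariance and the translation property follow from the formula for $\mathrm L_H$.

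Since $\mathrm E[H''(s_X-X)]>0$, Lemma 5.1 and the implicit function theorem show that $s_X$, and hence $\mathrm L_H$, is of class $\mathcal S$. In the analytic case the theorem is applied on finite-dimensional affine subspaces. For non-constant $X$, Jensen's inequality is strict, and so $\mathrm L_H(X)>\mathrm L_H(\mathrm E[X])$. □

### 5.2 Examples at the thresholds

For $\mathcal S\ne C^\omega$, Proposition 5.2 applies to the function $H$ given by

$$H(0)=1,\qquad H'(x)=1+\frac2\pi\arctan x. \tag{5.1}$$

For $\mathcal S=C^\omega$, consider the entire functions

$$\sigma(z):=\frac{\sinh\sqrt z}{\sqrt z}=\sum_{j\ge0}\frac{z^j}{(2j+1)!},\qquad\kappa(z):=\sigma(z)^4+\sigma(z-1)^4.$$

We have $|\sigma(z)|\le\exp\sqrt{|z|}$, and $\sigma(x)=\sin\sqrt{|x|}\big/\sqrt{|x|}$ for $x<0$. The zeros of $\sigma$ are $-\pi^2n^2$, $n\ge1$, and no two of them differ by $1$. So $\kappa>0$ on $\mathbb R$, and $\kappa(x)=O(x^{-2})$ as $x\to-\infty$. Under $\Gamma(C^\omega)$, Proposition 5.2 therefore applies to

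$$H(0)=1,\qquad H'(x)=\int_{-\infty}^x\kappa(y)\,dy\Big/\int_{-\infty}^0\kappa(y)\,dy. \tag{5.2}$$

The same loss functions yield coherent examples.

**Proposition 5.3** *Assume $\Gamma(\mathcal S)$, and let $H$ be given by (5.1) if $\mathcal S\neq C^\omega$ and by (5.2) if $\mathcal S=C^\omega$. Then*

$$\rho(X):=\inf_{t>0}\mathrm L_H(tX)/t$$

*is a loaded, law-invariant coherent risk measure of class $\mathcal S$ on $M^\Phi\setminus\mathbb R$.*

*Proof.* We have $\mathrm L_H(0)=1$, so $\mathrm L_H(tX)/t\ge1/t-\mathrm E[X]$ by (2.3). Thus $\rho$ is real-valued. It is clearly monetary, law-invariant and positively homogeneous. It is convex because $\lambda\mathrm L_H(X/\lambda)$ is jointly convex in $\lambda>0$ and $X$.

The function

$$J(x):=xH'(x)-H(x)=-1+\int_0^xyH''(y)\,dy$$

is $\mathcal S$-admissible, satisfies $J\ge-1$, and tends to $\infty$ as $|x|\to\infty$. For (5.2) and $x\to-\infty$, the last claim follows from $\int_1^\infty u^{-1}\sin^4\sqrt u\,du=\infty$.

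Fix a non-constant $X$, and put $\ell(t)=\mathrm L_H(tX)$ and $U_t=s_{tX}-tX$. From $\mathrm E[H'(U_t)]=1$ we obtain $\ell'(t)=-\mathrm E[H'(U_t)X]$, and hence

$$t^2\frac d{dt}\frac{\ell(t)}t=\mathrm E[J(U_t)]. \tag{5.3}$$

The right side equals $-1$ at $t=0$. Choose $a<a'$ such that $\{X\le a\}$ and $\{X\ge a'\}$ have positive probability. For every $t>0$, we have $|U_t|\ge t(a'-a)/2$ on one of these events. So the right side of (5.3) tends to $\infty$ as $t\to\infty$.

The map $(s,t,X)\mapsto(\mathrm E[H'(s-tX)],\mathrm E[J(s-tX)])$ is of class $\mathcal S$ by Lemma 5.1. With $Z=H''(s-tX)>0$, its Jacobian determinant in $(s,t)$ for $t>0$ is

$$t\big(\mathrm E[Z]\,\mathrm E[ZX^2]-\mathrm E[ZX]^2\big)>0.$$

Here $ZX^2$ is integrable because $tZX^2=sZX-J'(s-tX)X$. The derivative of $\mathrm E[J(U_t)]$ is this determinant at $s=s_{tX}$, divided by $\mathrm E[Z]$. So (5.3) has exactly one zero $t_X>0$, and this zero minimizes $\ell(t)/t$. By the implicit function theorem, $t_X$ and $\rho$ are of class $\mathcal S$ on $M^\Phi\setminus\mathbb R$. Finally, $\rho(X)\ge1/t_X-\mathrm E[X]>\rho(\mathrm E[X])$. □

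### 5.3 Approximation of law-invariant risk measures

**Proposition 5.4** *Assume $\Gamma(\mathcal S)$. Let $\rho$ be a law-invariant convex monetary risk measure on $M^\Phi$ and $b,\varepsilon>0$. Then there is a law-invariant convex monetary risk measure $\tilde\rho$ of class $\mathcal S$ on $M^\Phi$ such that $|\rho(X)-\tilde\rho(X)|\le\varepsilon$ whenever $\|X\|_\infty\le b$.*

*Proof. Step 1: $\rho=\mathrm{AVaR}_\alpha$ with $0<\alpha<1$.* Put $K=2b+1$. It suffices to find $\mathcal S$-admissible functions $H_n$ with $H_n(0)=0$, $H_n'\ge0$ and $H_n''>0$ such that

$$H_n'\le\alpha^{-1}\quad\text{and}\quad H_n'\to\alpha^{-1}1_{(0,\infty)}\quad\text{on }[-K,K]\setminus\{0\}. \tag{5.4}$$

Indeed, then $H_n(x)\to x^+/\alpha$ uniformly on $[-K,K]$, and $H_n'(-1)<1<H_n'(1)$ for large $n$. For $\|X\|_\infty\le b$, the minima in (2.1) and in $\mathrm L_{H_n}(X)$ are thus attained in $[-b-1,b+1]$. So $\mathrm L_{H_n}\to\mathrm{AVaR}_\alpha$ uniformly on these positions, and Proposition 5.2 applies.

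For $\mathcal S\ne C^\omega$, take $H_n'(x)=H'(nx)/(2\alpha)$ with $H$ from (5.1). For $\mathcal S=C^\omega$, put

$$v_n(z):=z^{-1}\sigma\big(n^2\pi^2(z/K-1)\big).$$

This function is entire because $\sigma(-n^2\pi^2)=0$. The substitution $x=K(1-y^2)$ turns the measure $v_n(x)^2dx$ on $(-\infty,K]$ into a constant multiple of the finite measure

$$\frac{\sin^2(n\pi y)}{y(1-y^2)^2}\,dy,\qquad y>0.$$

The latter gives mass at least $cn$ to $\{|y-1|\le1/(2n)\}$, for an absolute constant $c>0$. Outside any fixed neighborhood of $1$ it has mass $O(\log n)$, since $\sin^2(n\pi y)\le\min\{1,n^2\pi^2y^2\}$. Hence the normalized measures $v_n^2\,dx$ on $(-\infty,K]$ converge weakly to $\delta_0$. The same holds for the strictly positive densities $\kappa_n=v_n^2+\theta_n\kappa$ if $\theta_n>0$ is small enough. So

$$H_n'(x):=\alpha^{-1}\int_{-\infty}^x\kappa_n(y)\,dy\Big/\int_{-\infty}^K\kappa_n(y)\,dy$$

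satisfies (5.4). Each $H_n$ is entire and bounded by $C_n\exp(C_n\sqrt{|z|})$, and hence is admissible.

*Step 2: general $\rho$.* Fix a random variable $U$ that is uniform on $(0,1)$. The set of all $q(U)$ with $q$ increasing and $|q|\le b$ contains a copy of every $X$ with $\|X\|_\infty\le b$. It is compact in $M^\Phi$ by Helly's theorem and (N2). Both $\rho$ and the functionals under the supremum in (2.2) are continuous on it. So finitely many measures $\mu$ give the supremum up to an arbitrarily small uniform error.

For $\|X\|_\infty\le b$, the function $\alpha\mapsto\mathrm{AVaR}_\alpha(X)$ is bounded by $b$ and has Lipschitz constant at most $2b/\alpha_0$ on $[\alpha_0,1]$. Each of these $\mu$ can therefore be replaced by a finitely supported probability measure on $(0,1)$, again with a small uniform error. By Step 1, we obtain law-invariant convex monetary risk measures $\rho_1,\dots,\rho_N$ of class $\mathcal S$ with $|\rho(X)-\max_i\rho_i(X)|\le\varepsilon/2$ for $\|X\|_\infty\le b$. For $\theta>0$,

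$$\tilde\rho:=\theta^{-1}\log\sum_{i=1}^N\exp(\theta\rho_i)$$

is a risk measure of the same kind, and it differs from $\max_i\rho_i$ by at most $\theta^{-1}\log N$. It remains to take $\theta$ large. □

## 6 The exact growth conditions

**Theorem 6.1** *For each of the classes $\mathcal S=C^k,\ C^{k,\beta},\ C^\infty,\ C^\omega$, the following are equivalent:*

(i) *$\Phi$ satisfies $\Gamma(\mathcal S)$.*

(ii) *Some loaded convex monetary risk measure on $M^\Phi$ is of class $\mathcal S$ on $M^\Phi\setminus\mathbb R$.*

(iii) *Some loaded transformed loss risk measure is of class $\mathcal S$ on $M^\Phi$.*

(iv) *Some loaded, law-invariant coherent risk measure on $M^\Phi$ is of class $\mathcal S$ on $M^\Phi\setminus\mathbb R$.*

(v) *Some law-invariant convex monetary risk measure $\rho$ on $M^\Phi$ is of class $\mathcal S$ near a position $X$ with $\rho(X)>\rho(\mathrm E[X])$.*

(vi) *Every law-invariant convex monetary risk measure on $M^\Phi$ is a limit, uniformly on $L^\infty$-bounded sets, of convex monetary risk measures of class $\mathcal S$ on $M^\Phi$.*

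*Proof.* By Section 5, (i) implies (iii), (iv) and (vi). Each of (iii) and (iv) implies (ii) and (v). To see that (vi) implies (ii), approximate $\mathrm{AVaR}_{1/2}$ within $1/3$ on the unit ball of $L^\infty$. The approximation is at most $1/3$ at $0$, and at least $2/3$ at every position that takes the values $\pm1$ with probability $1/2$ each. So it is loaded.

If (i) fails, Proposition 3.4(a) applies. Then (ii) fails by Theorem 4.2, and (v) fails by Proposition 4.3. □

For analytic risk measures, the restriction to bounded sets in (vi) cannot be dropped in general.

**Theorem 6.2** *For every $\alpha\in(0,1)$, the following are equivalent:*

(i) *$\liminf_{x\to\infty}(\log\Phi(x))/x>0$.*

(ii) *Some loaded convex monetary risk measure on $L^1$ has an analytic restriction to $M^\Phi$.*

(iii) *$\mathrm{AVaR}_\alpha$ is a limit, uniformly on $M^\Phi$, of analytic convex monetary risk measures on $M^\Phi$.*

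(iv) *There is an analytic convex monetary risk measure $\rho$ on $M^\Phi$ such that $\rho-\mathrm{AVaR}_\alpha$ is bounded on $M^\Phi$.*

*Proof.* Assume (i). Let $f$ be the probability density proportional to

$$\Big(\frac{\sin y}y\Big)^4+\Big(\frac{\sin(y-1)}{y-1}\Big)^4.$$

It is strictly positive, and $m:=\int|y|f(y)\,dy<\infty$. Put

$$H_n(x):=\alpha^{-1}\int(x-y/n)^+f(y)\,dy.$$

Then $H_n'$ increases from $0$ to $1/\alpha$, and $H_n''(x)=nf(nx)/\alpha$. So $H_n$ is entire of exponential type, and by (i) it is $C^\omega$-admissible. By Proposition 5.2, $\mathrm L_{H_n}$ is loaded and analytic on $M^\Phi$. Since $|H_n(x)-x^+/\alpha|\le m/(\alpha n)$, we have $|\mathrm L_{H_n}-\mathrm{AVaR}_\alpha|\le m/(\alpha n)$ on $L^1$. This proves (ii) and (iii). Clearly, (iii) implies (iv).

A risk measure as in (ii) is locally Lipschitz for $\|\cdot\|_1$, because $L^1$ is itself an Orlicz heart. A risk measure $\rho$ as in (iv) is loaded by the remark after Definition 2.1. It is Lipschitz for $\|\cdot\|_1$, since convexity gives, for all $X,Y\in M^\Phi$,

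$$\rho(X+Y)-\rho(X)\le\lim_{t\to\infty}\frac{\rho(X+tY)-\rho(X)}t=\mathrm{AVaR}_\alpha(Y)\le\frac{\|Y\|_1}\alpha.$$

So if (i) fails, both (ii) and (iv) are excluded by Proposition 3.4(b) and Theorem 4.2. □

The last theorem shows that convexity does not affect the thresholds up to the class $C^{2,1}$, and that it is responsible for all higher ones.

**Theorem 6.3** *A loaded monetary risk measure of class $\mathcal S$ on $M^\Phi$, not necessarily convex, exists if and only if $\Gamma(\mathcal S)$ holds or $\liminf_{x\to\infty}\Phi(x)/x^3>0$.*

*Proof.* Necessity follows from Proposition 3.4(c) and Theorem 4.2. If $\Gamma(\mathcal S)$ holds, Theorem 6.1 provides an example.

If $\liminf\Phi(x)/x^3>0$, then $M^\Phi$ embeds continuously in $L^3$. Let $\ell(x)=(1+x)^3+x-1$. Since $\ell'\ge1$, the equation $\mathrm E[\ell(-X-m)]=0$ has a unique solution $m=\rho(X)$, and $\rho$ is a law-invariant monetary risk measure. By the implicit function theorem, $\rho$ is an analytic function of the first three moments of $X$. These are continuous polynomials on $M^\Phi$, so $\rho$ belongs to every class $\mathcal S$. If $X=\pm1$ with equal probabilities, then $\mathrm E[\ell(-X)]=3$, and hence $\rho(X)>0=\rho(\mathrm E[X])$. □

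**Examples 6.4**

1. The Young function $\Phi(x)=\cosh\sqrt x-1$ satisfies $\Gamma(C^\omega)$, and its heart is
$$\big\{X:\mathrm E\big[\exp(c\sqrt{|X|})\big]<\infty\text{ for all }c>0\big\}.$$
By Theorem 6.1, this is the largest Orlicz heart that carries a loaded analytic convex monetary risk measure. The loss function (5.2) gives one explicitly.

2. Let $\Phi(x)=\exp(x^\theta)$ for large $x$, where $\theta>0$. Loaded convex monetary risk measures of class $C^\infty$ exist for all $\theta$, and analytic ones exactly for $\theta\ge1/2$. The latter can stay within bounded distance of $\mathrm{AVaR}_\alpha$, $0<\alpha<1$, exactly for $\theta\ge1$.

3. On $L^p$, $1\le p<\infty$, loaded convex monetary risk measures of class $C^k$ exist exactly for $k<p$, and of class $C^{k,\beta}$ exactly for $k+\beta\le p$. The risk measure (1.2) is of class $C^{1,1}$ on $L^2$, because its maximizing density is the $L^2$-projection of $-\theta X$ onto the set of probability densities. This cannot be improved: by Theorem 6.3, no monetary risk measure of class $C^2$ on $L^2$, convex or not, dominates (1.2) up to an additive constant.
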